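\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}[1]{\mathbf{P_{#1}}}

\title{\LARGE\bf Move-Blocking in Bilevel MPC: An Exact Count of Convex Pieces and Hardness for Fixed Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel model predictive control (MPC), an upper layer chooses the references of a tracking MPC. Moriyasu, Amo Alonso, and Pavone showed that, for a linear plant with a nonsingular reference map and a convex upper level, one convex program solves this problem. They connected it to constant-setpoint hierarchical MPC by move-blocking. We determine how far this exactness extends when blocking removes $d$ reference parameters over a horizon $N$. Allowing $d$ nonzero multipliers always restores it, and two constructions show that the resulting enumeration is optimal in the worst case.

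First, there is an open set of third-order integrating plants and weights, with one nonnegative input, on which every blocking that admits constant references needs all the enumerated convex pieces. There are at least $2^d$ of them, and exactly $2^{d+1}-1$ for tail blocking. For each fixed rational member of this set, choosing even one scalar setpoint is NP-hard. Second, for the double integrator in the original paper, blocks of length two make the problem strongly NP-hard. Under the strong exponential time hypothesis, the running time $N^{d+O(1)}$ cannot be reduced to $O(N^{d-\epsilon})$ for any fixed $d\ge3$. The hardness results concern worst-case convex quadratic upper levels that may couple different stages.
\end{abstract}

\section{Introduction}

\subsection{Background}

In hierarchical MPC (HMPC), an optimizer passes a constant setpoint to a tracking controller~\cite{Scattolini}. Bilevel MPC lets the upper layer choose a whole reference sequence and anticipate the controller's response. Its KKT reformulation contains complementarity conditions. Moriyasu, Amo Alonso, and Pavone~\cite{MAP} observed that these conditions can be avoided: if the references act on the lower-level gradient through a nonsingular matrix, all multipliers can be set to zero without loss.

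The same paper interpolates between the two architectures by move-blocking~\cite{Cagienard}, which confines the references to the image of a matrix $M$. The blocked bilevel problem $\PP1(M)$ and its zero-multiplier reduction $\PP2(M)$ are then related only by an inequality, $V_1(M)\le V_2(M)$, between their optimal values. The experiments in~\cite{MAP} show a local solver failing on $\PP1(M)$. They leave open whether a better reduction, or a better choice of $M$, could make the blocked problem exactly and efficiently solvable.

The closest complexity results concern general programs. Sugishita and Carvalho~\cite{SC}, and independently Ketkov and Prokopyev~\cite{KP}, proved that bilevel linear programming is NP-hard with one upper-level variable. The former also treat a pricing problem. Buchheim and Duer~\cite{BD} classified the parameterized complexity in terms of the follower's dimensions. Li, Liu, and You~\cite{LLY} proved that computing the Lipschitz constant of a quadratic program (QP) with one parameter is APX-hard. These reductions design the inner program for the purpose, using general linear constraints. They do not cover the tracking problem of a single time-invariant plant with only input bounds, for which the unblocked bilevel problem is convex.

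Exponentially long solution paths are classical. Murty~\cite{Murty} constructed them for linear complementarity problems, Fathi~\cite{Fathi} for symmetric positive definite ones, and Mairal and Yu~\cite{MY} for the Lasso. Our first construction borrows Murty's triangular matrix, with ones on the diagonal and twos below it, and reads it as an impulse response.

\subsection{Aims and Contributions}

We measure the cost of exactness in terms of the number $d$ of reference parameters removed. In each hardness result, the plant, lower-level weights, input bounds, and initial state are fixed.

\begin{itemize}
\item \textbf{Exact number of convex pieces (unconditional).}
The reduction of~\cite{MAP} extends to an exact enumeration over sets of at most $d$ multipliers (Proposition~\ref{prop:enum}). On an open set of third-order integrating plants and weights, with one nonnegative input, no smaller convex decomposition exists. This holds at every horizon and for every $M$ that admits constant references (Theorem~\ref{thm:count}).

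\item \textbf{Hardness along every interpolation.}
For rational data in that set, each such rational $M$ lets $\PP1(M)$ encode satisfiability on $d-1$ variables (Theorem~\ref{thm:sat}). For one explicit plant, selecting a scalar setpoint is NP-hard even without upper-level constraints (Theorem~\ref{thm:scalar}).

\item \textbf{Optimal exponent for the double integrator.}
For the lower-level MPC in the toy example of~\cite{MAP}, $d$ blocks of length two can force order $N^d$ convex pieces. The problem is strongly NP-hard when $d$ varies. Under the strong exponential time hypothesis (SETH), the exponent of the enumeration is optimal up to an additive constant (Theorem~\ref{thm:double}).
\end{itemize}
Three proofs are given in the appendices.

\subsubsection*{Notation}
We write $[v_1;\dots;v_l]$ for a stacked vector and $\one$ for the all-ones vector. Stages and the unit vectors $e_k\in\R^N$ are indexed from $0$. An index set used as a subscript selects entries or rows, and $\|x\|_Q^2:=x^\top Qx$.

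\section{Move-Blocked Bilevel MPC Formulation}

This section recalls the setting of~\cite{MAP}, with stage-wise weights, and gives the upper bound that the later sections match.

\subsection{Plant and Control Problem}

Let $x_{k+1}=Ax_k+Bu_k$ with $x_k\in\R^n$ and $u_k\in\R^m$, and fix $x_0$. The following is assumed throughout.

\begin{assumption}\label{ass:rank}
$\rank[I-A,\,-B]=n$.
\end{assumption}

Let the columns of $[Z_x;Z_u]$ be a basis of the kernel of this matrix. Put $U=[u_0;\dots;u_{N-1}]$ and $\Theta=[\theta_0;\dots;\theta_{N-1}]$. The lower-level problem $\PP L$ minimizes
\[
F_l=\tfrac12\sum_{k=0}^{N-1}\bigl(\|x_{k+1}-Z_x\theta_k\|_{Q_{k+1}}^2+\|u_k-Z_u\theta_k\|_R^2\bigr)
\]
subject to $a_j^\top U\le b_j$, $j=1,\dots,q$. Here $Q_k=Q\succeq0$ for $k<N$, $Q_N=P\succeq0$, and $R\succ0$. The gradient has the form
\[
\nabla_UF_l=HU+h-\bar\Gamma\Theta,\qquad H\succ0.
\]
The matrix $\bar\Gamma$ is block upper triangular. Its $(k,j)$ block for $j\ge k$ is $(A^{j-k}B)^\top Q_{j+1}Z_x$, plus $RZ_u$ when $j=k$.

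For $M\in\R^{Nm\times p}$ of full column rank, let $\cU(M)$ be the set of optimizers of $\PP L$ as $\Theta$ ranges over $\im M$. The blocked bilevel problem is
\[
\PP1(M):\ \min_U F_u(U)\ \text{ s.t. }\ G_u(U)\le0,\ U\in\cU(M).
\]
The reduction $\PP2(M)$ keeps only those feasible $U$ for which $\nabla_UF_l=0$ at some $\Theta\in\im M$.

We call $M$ \emph{interpolating} if $\im M$ contains all constant reference sequences. Every scheme that holds the reference over consecutive blocks is interpolating. An example is the tail blocking $M_i$ of~\cite{MAP}, whose image is given by $\theta_{i-1}=\dots=\theta_{N-1}$. Thus $M_1$ gives a constant setpoint and $M_N$ gives no blocking.

Set $K:=\bar\Gamma M$, and define the \emph{deficiency}
\[
d:=Nm-\rank K.
\]
It equals $Nm-p$ when $\bar\Gamma$ is nonsingular. Let $\chi(M)$ be the least number of closed convex sets whose union is $\cU(M)$. This is the least number of convex restrictions that recover $V_1(M)$ for all upper levels. Indeed, a finite family that misses $U^\circ\in\cU(M)$ fails for $F_u=\|U-U^\circ\|^2$.

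In complexity statements, $F_u$ is a strongly convex quadratic, $G_u$ is affine, all data are rational, and $M$ is part of the input. Convex QPs are solvable in polynomial time~\cite{KTK}. We use SETH~\cite{IP} through the following consequence: for no $\epsilon>0$ can satisfiability of CNF formulas on $\nu$ variables be decided in time $(2-\epsilon)^\nu$ times a polynomial in the formula length.

\subsection{An Exact Extension of the Reduction}

For a set $E$ of constraint indices, let $\cU_E$ be the polyhedron of all $U$ that satisfy the lower-level constraints, with equality on $E$, and for which
\begin{equation}\label{eq:kkt}
HU+h+\sum_{j\in E}\mu_ja_j=K\Phi
\end{equation}
holds for some $\Phi$ and $\mu\ge0$. Then $\PP2(M)$ optimizes over $\cU_\emptyset$. Let $\cE(M)$ be the family of sets $E$ for which $(a_j)_{j\in E}$ is linearly independent modulo $\im K$.

\begin{proposition}[At most $d$ multipliers]\label{prop:enum}
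Whether or not $\bar\Gamma$ is singular, $\cU(M)=\bigcup_{E\in\cE(M)}\cU_E$. Hence
\begin{equation}\label{eq:upper}
\chi(M)\le|\cE(M)|\le\sum_{j=0}^d\binom qj .
\end{equation}
\end{proposition}
\begin{proof}
This is Carath\'eodory's argument modulo $\im K$. By the KKT conditions, $\cU(M)$ is the union of all the sets $\cU_E$. Given $U\in\cU(M)$, choose a smallest $E$ with $U\in\cU_E$. Suppose $\sum_{j\in E}c_ja_j=K\Psi$ with $c\ne0$. We may assume that some $c_j>0$. Replacing $(\mu,\Phi)$ by $(\mu-tc,\Phi-t\Psi)$ preserves~\eqref{eq:kkt}. Increasing $t$ until a multiplier vanishes contradicts minimality. Thus $E\in\cE(M)$. Finally, the quotient space has dimension $d$, so every member of $\cE(M)$ has at most $d$ elements.
\end{proof}

For $d=0$ only $E=\emptyset$ remains, which recovers the equality of optimal values in~\cite[Thm.~1]{MAP}.

\section{Lower Bounds for Every Interpolation}

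In this section, $m=1$ and the lower-level constraint is $U\ge0$. Writing $\mu:=\nabla_UF_l$, the optimality conditions are
\[
U\ge0,\qquad\mu\ge0,\qquad u_k\mu_k=0\ \text{ for all }k.
\]

\subsection{The Plant}

Consider
\begin{equation}\label{eq:plant}
A=\mathrm{diag}(1,\rho,\eta),\quad B=[1;\beta;1],
\end{equation}
with $Z_x=[1;0;0]$ and $Z_u=0$. The \emph{nominal data} are
\begin{gather*}
\rho=\tfrac1{40},\quad\eta=\beta=0,\quad x_0=[0;1;0],\\
Q=P=cc^\top,\quad c=[2;1;-1],\quad R=\tfrac12 .
\end{gather*}
The nominal output $c^\top x$ has impulse response $1,2,2,\dots$. It describes an integrator with a half-sample delay and a decaying disturbance, such as a tank that can be filled but not drained.

\begin{lemma}[Realizing active sets]\label{lem:pattern}
There is a neighborhood $\cN$ of the nominal $(\rho,\eta,\beta,Q,P,R,x_0)$, with $Q,P\succeq0$, on which Assumption~\ref{ass:rank} and the following hold for every $N$.
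\begin{enumerate}
\item $\bar\Gamma$ is nonsingular, and $\gamma:=\bar\Gamma\one$ has positive entries.
\item Let $\delta:=50^{-N}/6$. For every $\sigma\in\{0,1\}^N$, some constant reference $\theta\one$ has an optimizer with
\[
\begin{cases}
\delta\le u_k\le1,\ \mu_k=0&\text{if }\sigma_k=1,\\
u_k=0,\ \mu_k\ge\delta&\text{if }\sigma_k=0.
\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
When the optimality conditions are solved backward in time, both sides of each complementarity condition remain available. See Appendix~\ref{app:pattern}.
\end{proof}

The set $\cN$ does not depend on $N$. It contains controllable plants ($\beta\ne0$) with $Q,P\succ0$. Moreover, the nominal eigenvalues are simple, so every nearby pair $(A,B)$ that keeps the eigenvalue $1$ takes the form~\eqref{eq:plant} in a nearby basis. The construction is therefore open among third-order single-input plants with an integrator.

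\begin{example}[Two stages]
For the nominal data and $N=2$,
\[
H=\begin{bmatrix}11/2&2\\2&3/2\end{bmatrix},\quad
h=\frac1{1600}\begin{bmatrix}42\\1\end{bmatrix},\quad
\gamma=\begin{bmatrix}6\\2\end{bmatrix}.
\]
In units of $1/1600$, the setpoints $0,2,70,84$ give the inputs $[0;0]$, $[0;2]$, $[68;2]$, $[84;0]$. The multipliers are $[42;1]$, $[34;0]$, $[0;0]$, $[0;1]$. Raising the setpoint switches the second input on and then off again.
\end{example}

\subsection{Exact Number of Convex Pieces}

Both inequalities in~\eqref{eq:upper} are attained on $\cN$.

\begin{theorem}[Optimality of the enumeration]\label{thm:count}
For all data in $\cN$ and every $N$, the following hold.
\begin{enumerate}
\item $\chi(M)=|\cE(M)|\ge2^d$ for every interpolating $M$.
\item $\chi(M_i)=2^{N-i+1}-1$ for $i=1,\dots,N$.
\item For $1\le p\le N$ and almost every $M'\in\R^{N\times(p-1)}$,
\[
\chi([\one,M'])=\sum_{j=0}^{N-p}\binom Nj .
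\]
\end{enumerate}
\end{theorem}
\begin{proof}
Here $a_k=-e_k$ and $\rank K=p$. Let $J$ denote the complement of $E$. Then $E\in\cE(M)$ if and only if no nonzero vector of $\im K$ is supported in $E$, that is, $\rank K_J=p$.

1) For $E\in\cE(M)$, the equations
\[
U_E=0,\qquad U_J=H_{JJ}^{-1}(K_J\Phi-h_J)
\]
define an injective affine function of $\Phi$. Its image $\mathcal A_E$ has dimension $p$ and contains $\cU_E$.

Apply Lemma~\ref{lem:pattern} to the indicator vector of $J$. The resulting constant reference equals $M\Phi$ for some $\Phi$, because $M$ is interpolating. At this $\Phi$ we have $U_J>0$ and $\mu_E>0$, and these inequalities persist nearby. Hence $\cU_E$ contains a relatively open subset of $\mathcal A_E$. The coordinates that vanish identically on $\mathcal A_E$ are exactly those in $E$, so the spaces $\mathcal A_E$ are distinct.

Let $\cU(M)=C_1\cup\dots\cup C_s$ with each $C_l$ convex. By Proposition~\ref{prop:enum}, each $C_l$ lies in a finite union of $p$-dimensional affine spaces, so $\dim C_l\le p$. A nonempty relatively open subset of $\mathcal A_E$ is not covered by finitely many proper affine subspaces. Thus some $C_l\cap\cU_E$ affinely spans $\mathcal A_E$, and the affine hull of that $C_l$ equals $\mathcal A_E$. Different sets $E$ require different indices $l$, which gives $s\ge|\cE(M)|$.

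Finally, $K$ has $p$ independent rows. All $2^d$ subsets of their complement belong to $\cE(M)$.

2) Since $\bar\Gamma$ is triangular and nonsingular,
\begin{equation}\label{eq:tail}
\im(\bar\Gamma M_i)=\mathrm{span}\{e_0,\dots,e_{i-2},\bar\Gamma\one\}.
\end{equation}
No entry of $\gamma$ vanishes, so $\cE(M_i)$ consists of the proper subsets of $\{i-1,\dots,N-1\}$.

3) Each $p\times p$ minor of $[\gamma,\bar\Gamma M']$ is a polynomial in $M'$. It is not identically zero, because $\bar\Gamma M'$ is arbitrary and $\gamma_J\ne0$ extends to a basis of $\R^p$. For almost every $M'$, all these minors are nonzero. Then every $E$ with $|E|\le N-p$ belongs to $\cE(M)$.
\end{proof}

Along the sequence $M_N,M_{N-1},\dots,M_1$, the number of convex programs is therefore $1,3,7,\dots,2^N-1$.

\subsection{Computational Hardness}

A large number of pieces does not by itself exclude a fast algorithm. The next result addresses arbitrary algorithms, and it takes the blocking matrix as given.

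\begin{theorem}[Satisfiability under any interpolation]\label{thm:sat}
Fix rational data in $\cN$. Let $M$ be rational and interpolating, with $d\ge2$. Let $\varphi$ be a CNF formula on at most $d-1$ variables that the all-true assignment does not satisfy, and let $L\ge1$ be an integer. In time polynomial in $L$ and the sizes of $M$ and $\varphi$, one can construct a separable strongly convex quadratic $F_u$ and an affine $G_u$ such that $V_2(M)=1$ and
\[
\begin{cases}
V_1(M)=1&\text{if $\varphi$ is unsatisfiable},\\
0<V_1(M)\le2^{-L}&\text{if $\varphi$ is satisfiable}.
\end{cases}
\]
\end{theorem}
\begin{proof}
Choose $p$ rows $J$ for which $K_J$ is invertible, and define the affine function
\[
\tilde\mu(U):=HU+h-KK_J^{-1}(HU+h)_J .
\]
If $U\in\cU(M)$ and $U_J>0$, then $\mu_J=0$. This determines $\Phi$ and gives $\mu=\tilde\mu(U)$. The upper level can thus read the multipliers from $U$ alone.

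By linear programming, find rational $(U^\circ,\theta^\circ)$ with
\[
HU^\circ+h=\gamma\theta^\circ,\qquad\delta\one\le U^\circ\le\one .
\]
A solution exists by Lemma~\ref{lem:pattern} with $\sigma=\one$.

Reserve one index $r\notin J$, and identify the variables of $\varphi$ with other indices outside $J$. For a clause $C$, let $C^+$ and $C^-$ index its positive and negative literals. The upper-level constraints are $U_J\ge\delta\one$ and, for every clause,
\begin{equation}\label{eq:clause}
\frac{u_r}{u_r^\circ}+\frac1\delta\Bigl(\sum_{k\in C^+}u_k+\sum_{k\in C^-}\tilde\mu_k(U)\Bigr)\ge1 .
\end{equation}
The objective is
\[
F_u=(u_r/u_r^\circ)^2+2^{-L}N^{-1}\|U-U^\circ\|^2 .
\]
Its minimum over $\R^N$ is positive.

The point $U^\circ$ is feasible for $\PP2(M)$ and has cost $1$. Every feasible point of $\PP2(M)$ has $\tilde\mu=0$. Some clause has $C^+=\emptyset$, so~\eqref{eq:clause} forces $u_r\ge u_r^\circ$ at such a point. Hence $V_2(M)=1$.

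Suppose that $\varphi$ is unsatisfiable and $U$ is feasible for $\PP1(M)$. Declare variable $k$ true when $u_k>0$, and take a violated clause. Then $u_k=0$ on $C^+$, and complementarity gives $\tilde\mu_k=0$ on $C^-$. Again $u_r\ge u_r^\circ$, so $V_1(M)=1$.

If $\varphi$ is satisfiable, extend a satisfying assignment to $\sigma\in\{0,1\}^N$ with $\sigma_J=\one$ and $\sigma_r=0$. The input from Lemma~\ref{lem:pattern} lies in $\cU(M)$ and satisfies all upper-level constraints. It has $u_r=0$ and $\|U-U^\circ\|^2\le N$, so its cost is at most $2^{-L}$.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix rational data in $\cN$ and $0<\epsilon<1$.
\begin{enumerate}
\item Take any sequence of interpolating matrices, computable in time polynomial in $N$, with $d\ge N^\epsilon$ for all large $N$. Along this sequence, approximating $V_1(M)$ within a factor $2^N$ is NP-hard, and deciding whether $V_1(M)=V_2(M)$ is coNP-hard.
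\item $\PP1(M_i)$ is solvable in time $2^{N-i}$ times a polynomial in the input size. Under SETH, the base $2$ cannot be replaced by $2-\epsilon$, even for a fixed $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given a formula on $\nu$ variables, first test the all-true assignment. For item~1, apply Theorem~\ref{thm:sat} with a polynomially bounded $N$ such that $d\ge\nu+1$, and with $L=2N+1$. For item~2, the algorithm follows from Proposition~\ref{prop:enum} and~\eqref{eq:tail}. The lower bound follows with $N=i+\nu+1$ and $L=1$.
\end{proof}

\begin{remark}[Degradation certificates]
The certificates of~\cite[Thm.~4]{MAP} bound the loss of $\PP2(M)$ relative to a less restricted convex problem. One may also want to isolate $V_2(M)-V_1(M)$, the part of the loss caused by discarding multipliers. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time upper bound on this quantity vanishes whenever the quantity does. In particular, none is tight within any finite factor.
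\end{remark}

For the nominal plant and a constant setpoint, the upper-level constraints can be dropped.

\begin{theorem}[One setpoint, no upper-level constraints]\label{thm:scalar}
Use the nominal data and fix an integer $L\ge4$. Let $F_u=\|U-U^\circ\|_W^2$, where $W\succ0$ and $U^\circ\ge0$ are the input, and omit $G_u$. It is NP-hard to distinguish $V_1(M_1)\le2^{-L}$ from $V_1(M_1)\ge1/9$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

The unblocked value is zero here, since $\Theta=\bar\Gamma^{-1}(HU^\circ+h)$ produces $U^\circ$. The task is thus to find the setpoint that best imitates a given reference sequence. This is the weighted reference condensation problem, which Arnstr\"om~\cite{Arnstrom} solves by least squares for unconstrained tracking. With a sign constraint on the input and a general weight $W$, it is NP-hard.

The exponential count for tail blocking needs three states within this class of plants.

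\begin{proposition}[Order two]\label{prop:two}
Suppose $m=1$, $n\le2$, $A$ has the eigenvalue $1$, $\bar\Gamma$ is nonsingular, and the lower-level constraint is $U\ge0$. Then $\chi(M_i)\le8N+1$ for every $i$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\section{The Double Integrator}

The preceding reductions use steady states on the input boundary and coefficients of exponential magnitude. This section shows that neither is needed when the blocks are spread over the horizon.

\subsection{Settings}

We take the lower level of~\cite[Sec.~V]{MAP} and let its horizon vary:
\begin{gather*}
A=\begin{bmatrix}1&T_s\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}T_s^2/2\\T_s\end{bmatrix},\quad
x_0=\begin{bmatrix}-1\\0\end{bmatrix},\\
T_s=0.3,\quad Q=P=I,\quad R=0.1,\quad|u_k|\le1 .
\end{gather*}
Here $Z_x=[1;0]$ and $Z_u=0$. The diagonal entries of $\bar\Gamma$ equal $T_s^2/2$, so it is nonsingular.

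For integers $d,\nu\ge1$, put $t_j:=j(2\nu+12)$ and $N:=t_d+4$. Let $M_{d,\nu}$ be the $0/1$ blocking matrix that imposes only
\begin{equation}\label{eq:holds}
\theta_{t_j}=\theta_{t_j+1},\qquad j=0,\dots,d-1 .
\end{equation}
It has $d$ blocks of length two, and its deficiency is $d$.

Define a polytope $\Pi$ of input sequences as follows. The last four inputs are zero. On each window $W_j:=\{t_j,\dots,t_{j+1}-1\}$, $j<d$, the inputs are
\begin{multline*}
\bigl(0,0,0,0,\ -\tfrac12,\tfrac12,-\tfrac12,\tfrac12,-\tfrac12,\tfrac12,\\
\alpha_{j,0},-\alpha_{j,0},\ \dots,\ \alpha_{j,\nu},-\alpha_{j,\nu}\bigr),
\end{multline*}
where $\alpha_j\ge0$ and $\sum_{l=0}^\nu\alpha_{j,l}=1$.

\subsection{Results}

Each block forces a discrete choice in the window that it begins.

\begin{lemma}[One choice per block]\label{lem:choice}
A sequence $U\in\Pi$ belongs to $\cU(M_{d,\nu})$ if and only if every $\alpha_j$ is a unit vector.
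\end{lemma}
\begin{proof}
Fix $U\in\Pi$. The map $\Theta\mapsto\mu:=\nabla_UF_l$ is bijective. The input $U$ is optimal for $\Theta$ exactly when $\mu_k\le0$ where $u_k=1$, $\mu_k\ge0$ where $u_k=-1$, and $\mu_k=0$ elsewhere. Consider any $\mu$ with these signs.

Put $y_k:=(x_{k+1})_1-\theta_k$, $D_k:=y_k-y_{k+1}$, and $\xi_k:=\mu_k-Ru_k$. Differentiating $F_l$ gives
\begin{equation}\label{eq:xi}
\xi_k=\sum_{l=k}^{N-1}\bigl(T_s^2(l-k+\tfrac12)y_l+T_s(x_{l+1})_2\bigr).
\end{equation}
Its second difference is
\[
\xi_k-2\xi_{k+1}+\xi_{k+2}=\tfrac{T_s^2}2(y_k+y_{k+1})-T_s^2u_{k+1}.
\]
Hence, for $k\le N-4$,
\begin{multline}\label{eq:third}
\xi_k-3\xi_{k+1}+3\xi_{k+2}-\xi_{k+3}\\
=\tfrac{T_s^2}2(D_k+D_{k+1})-T_s^2(u_{k+1}-u_{k+2}).
\end{multline}

Both $u$ and $\xi$ vanish at the stages $t_j,\dots,t_j+3$ for $j=0,\dots,d$. Each $t_j$ is even, and $\sum_{k\in W_j}(-1)^ku_k=-3+2=-1$. Multiply~\eqref{eq:third} by $(-1)^k$ and sum over $W_j$. The left side becomes $8\sum_{k\in W_j}(-1)^k\xi_k$, the $D$ terms telescope, and the last term contributes $-2T_s^2$. Therefore
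\begin{equation}\label{eq:window}
\tfrac{T_s^2}{16}(D_{t_j}-D_{t_{j+1}})=\sum_{k\in W_j}(-1)^k\mu_k+R+\tfrac{T_s^2}4 .
\end{equation}

The inputs in each window sum to zero, so the plant is at rest from $t_j$ to $t_j+4$. It follows that $D_{t_j}=\theta_{t_j+1}-\theta_{t_j}$. Solving~\eqref{eq:xi} backward over the last four stages gives $y_k=0$ there, so $D_{t_d}=0$. By~\eqref{eq:window}, the conditions~\eqref{eq:holds} are thus equivalent to
\[
\sum_{k\in W_j}(-1)^k\mu_k=-R-\tfrac{T_s^2}4,\qquad j=0,\dots,d-1 .
\]
This requires a saturated input in every window, which makes each $\alpha_j$ a unit vector. Conversely, if each $\alpha_j$ is a unit vector, every window has an even stage with $u_k=1$. Set $\mu_k=-R-T_s^2/4$ at those stages and $\mu_k=0$ elsewhere. The corresponding $\Theta$ satisfies~\eqref{eq:holds} and has optimizer $U$.
\end{proof}

We use the following facts about deciding whether a graph on $\nu$ vertices has a dominating set of size at most $d$. The problem is NP-complete~\cite{GJ} and W[2]-hard in the parameter $d$~\cite{DF}. Under SETH, it has no $O(\nu^{d-\epsilon})$-time algorithm for any fixed $d\ge3$ and $\epsilon>0$~\cite{PW}.

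\begin{theorem}[Optimal exponent]\label{thm:double}
For the above lower level, the following hold.
\begin{enumerate}
\item $\displaystyle\Bigl(\frac{N-4}{2d}-5\Bigr)^d\le\chi(M_{d,\nu})\le\sum_{j=0}^d\binom{2N}j$.
\item $\PP1(M_{d,\nu})$ is strongly NP-hard and W[2]-hard in $d$. This holds with $F_u=\sum_kw_ku_k^2$, $w_k\in\{1,2\}$, and $O(N)$ upper-level constraints with data in $\{0,\pm\frac12,\pm1\}$.
\item For fixed $d$, these instances are solvable in time $N^{d+O(1)}$, with an absolute constant in the exponent. Under SETH, they are not solvable in time $O(N^{d-\epsilon})$ for any fixed $d\ge3$ and $\epsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) By Lemma~\ref{lem:choice}, $\cU(M_{d,\nu})\cap\Pi$ consists of $(\nu+1)^d$ points. Since $\Pi$ is convex, a convex subset of $\cU(M_{d,\nu})$ contains at most one of them. Now use $\nu+1=(N-4)/(2d)-5$. The upper bound is~\eqref{eq:upper}.

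2) Given a graph on $\{1,\dots,\nu\}$, let $\mathcal B(v)$ consist of $v$ and its neighbors. Impose $U\in\Pi$ and, for each vertex $v$,
\[
\sum_{j=0}^{d-1}\Bigl(\alpha_{j,0}+\sum_{l\in\mathcal B(v)}\alpha_{j,l}\Bigr)\ge1 .
\]
Take $F_u=\|U\|^2+\sum_j\alpha_{j,0}^2$. By Lemma~\ref{lem:choice}, each window selects either a vertex or the index $0$, and $\|U\|^2=7d/2$. The optimal value is $7d/2$ if a dominating set of size at most $d$ exists, and $7d/2+1$ otherwise.

3) Proposition~\ref{prop:enum} gives $O(N^d)$ convex QPs of polynomial size. For the lower bound, we may assume $\epsilon<1$. With $d$ fixed, the reduction has $N=O(\nu)$ and takes quadratic time up to logarithmic factors. An $O(N^{d-\epsilon})$-time algorithm would therefore contradict~\cite{PW}.
\end{proof}

\begin{remark}[Placement of the blocks]
For the same controller, tail blocking of deficiency $d$ needs at most $3^{d+1}$ convex programs at every horizon. Indeed, by~\eqref{eq:tail}, a member of $\cE(M_{N-d})$ uses only the last $d+1$ inputs, and at most one bound on each. Two blockings with equally many decision variables can thus need a bounded number of pieces and order $N^d$ pieces, respectively.
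\end{remark}

\section{Conclusions}

The exact reduction of~\cite{MAP} is the case $d=0$ of an enumeration over at most $d$ multipliers. On an open set of third-order integrating plants with a nonnegative input, that enumeration has exactly the minimum number of convex pieces for every interpolating blocking. Under SETH, its base $2$ for tail blocking on those plants is optimal. Its exponent $d$ on the double integrator is optimal up to an additive constant.

Blocking therefore shrinks the reduced problem but can make the exact bilevel problem intractable. This supports the use of $\PP2(M)$ recommended in~\cite{MAP}, although its loss relative to $\PP1(M)$ can be arbitrarily large and hard to detect.

All bounds concern the optimization over a single horizon, and the hard upper levels couple different stages. We do not settle the complexity for time-invariant stage-wise upper levels, and we make no claim about closed-loop performance.

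\appendices

\section{Proof of Lemma~\ref{lem:pattern}}\label{app:pattern}

We shrink $\cN$ finitely many times, each time independently of $N$. First require
\[
|\eta|<\rho<1,\quad s_0:=(x_0)_2\in[\tfrac12,2],\quad|(x_0)_3|\le s_0,
\]
and $R>0$. Assumption~\ref{ass:rank} then holds.

1) The entries of $\bar\Gamma$ on and above the diagonal are $[1,\beta\rho^l,\eta^l]f$, where $l\ge0$ and $f\in\{QZ_x,PZ_x\}$. Each is at least $(f)_1-|\beta(f)_2|-|(f)_3|$. Nominally $f=[4;2;-2]$ and this bound equals $2$, so it is positive on a neighborhood. Both claims follow.

2) The proof has three steps.

\emph{One backward step.}
Given $\omega=[\pi;\lambda]\in\R\times\R^3$, $\zeta\in\R$, a bit $\sigma$, and $\tilde Q\in\{Q,P\}$, define
\begin{align*}
\kappa&=-R-B^\top\tilde Q[0;0;1],\\
w&=B^\top(\tilde Q[\pi;1;\zeta]+\lambda),\\
\hat u&=\sigma w/\kappa,\qquad g=(1-\beta\hat u)/\rho,\\
\omega^-&=g^{-1}\bigl[\pi-\hat u;\ A^\top(\tilde Q[\pi;1;\hat u+\zeta]+\lambda)\bigr].
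\end{align*}
Take the nominal data, $\zeta=0$, and $\|\omega\|_\infty\le1/8$. Then $B^\top c=1$, $\kappa=1/2$, $g=40$, and
\[
w=1+2\pi+(\lambda)_1+(\lambda)_3\in[\tfrac12,\tfrac32].
\]
Thus $0\le\hat u\le3$, and $y:=2\pi+1-\hat u$ satisfies $|y|\le9/4$. Since
\[
\omega^-=\tfrac1{40}\bigl[\pi-\hat u;\ 2y+(\lambda)_1;\ \rho(y+(\lambda)_2);\ 0\bigr],
\]
we have $\|\omega^-\|_\infty\le37/320<1/8$.

By continuity and compactness, we can choose $\bar\zeta\in(0,1]$ and shrink $\cN$ so that
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\omega^-\|_\infty\le\tfrac18,\quad0<\kappa\le1,\quad w\ge\tfrac13,\\
0\le\hat u\le4,\quad20\le g\le50
\end{gathered}
\end{equation}
whenever $\|\omega\|_\infty\le1/8$ and $|\zeta|\le\bar\zeta$, for both bits and both weights. Shrink $\cN$ once more so that $250|\eta|\le\bar\zeta$.

\emph{Matching the third state.}
Fix $N$ and $\sigma\in\{0,1\}^N$. For $(\zeta_0,\dots,\zeta_{N-1})\in[-\bar\zeta,\bar\zeta]^N$, start from $\omega_N=0$. For $k=N-1,\dots,0$, apply the backward step to $(\omega_{k+1},\zeta_k,\sigma_k,Q_{k+1})$. Denote its outputs by $\kappa_k,w_k,\hat u_k,g_k$, and $\omega_k=[\pi_k;\lambda_k]$. By induction they satisfy~\eqref{eq:bounds}.

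Put $z_0:=(x_0)_3/s_0$ and $z_{k+1}:=\hat u_k+\zeta_k$, so that $|z_k|\le5$. The continuous map
\[
(\zeta_k)_{k=0}^{N-1}\longmapsto(\eta g_kz_k)_{k=0}^{N-1}
\]
sends $[-\bar\zeta,\bar\zeta]^N$ into itself. By Brouwer's theorem it has a fixed point, which we now use.

\emph{Recovering the optimizer.}
Define
\begin{gather*}
s_{k+1}:=s_k/g_k,\qquad u_k:=s_{k+1}\hat u_k,\\
\xi_k:=s_k[\pi_k;1;z_k],\qquad\theta:=(x_0)_1-s_0\pi_0 .
\end{gather*}
Then $\xi_0=x_0-Z_x\theta$. The construction gives
\begin{gather*}
g_k\pi_k=\pi_{k+1}-\hat u_k,\qquad\rho g_k=1-\beta\hat u_k,\\
\eta g_kz_k=z_{k+1}-\hat u_k .
\end{gather*}
Multiplying by $s_{k+1}$ yields $A\xi_k=\xi_{k+1}-Bu_k$. Since $AZ_x=Z_x$, we obtain $\xi_k=x_k-Z_x\theta$ for all $k$.

Likewise, $\lambda_N=0$ and
\[
s_k\lambda_k=A^\top(Q_{k+1}\xi_{k+1}+s_{k+1}\lambda_{k+1}).
\]
This is the adjoint recursion for $F_l$ at $\Theta=\theta\one$. Therefore
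\begin{align*}
\mu_k&=Ru_k+B^\top(Q_{k+1}\xi_{k+1}+s_{k+1}\lambda_{k+1})\\
&=s_{k+1}(w_k-\kappa_k\hat u_k)=(1-\sigma_k)s_{k+1}w_k,
\end{align*}
while $u_k=\sigma_ks_{k+1}w_k/\kappa_k$. The optimality conditions hold, so $U$ is the optimizer. Finally, \eqref{eq:bounds} gives $50^{-N}/2\le s_{k+1}\le1/10$, and the stated bounds on $u_k$ and $\mu_k$ follow.

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

\emph{A triangular identity.}
For the reference $\theta\one$, put $t:=\theta-\sum_ku_k$. The output error is
\[
y_k:=c^\top(x_{k+1}-Z_x\theta)=\rho^{k+1}-u_k-2t-2\sum_{l>k}u_l .
\]
Substituting this into $\mu_k=\frac12u_k+y_k+2\sum_{l>k}y_l$ gives
\[
\mu_k+\tfrac12u_k=h_k-\gamma_kt-4\sum_{l>k}(l-k)u_l,
\]
where $h_k=\rho^{k+1}+2\sum_{l=k+2}^N\rho^l$ and $\gamma_k=4(N-k)-2$. With $v_k:=u_k/(2h_k)$, this reads
\begin{equation}\label{eq:tri}
\begin{gathered}
v_k+\mu_k/h_k=1-\gamma_kt/h_k-\tau_k,\\
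\tau_k:=8\sum_{l>k}(l-k)\frac{h_l}{h_k}v_l .
\end{gathered}
\end{equation}
We have $0<h_l\le\rho^{l-k}h_k$ for $l\ge k$, and
\begin{equation}\label{eq:sum}
8\sum_{l\ge1}l\rho^l=\frac{320}{1521}<0.211 .
\end{equation}

\emph{The reduction.}
Positive one-in-three satisfiability is NP-complete~\cite{Schaefer,GJ}. An instance consists of $r\ge1$ triples $C\subseteq\{0,\dots,\nu-1\}$. It asks for an assignment with exactly one true variable in each triple.

Put $g:=L+r$ and $N:=\nu g+1$. Let $U^\circ$ correspond to $v_{N-1}=1$, $v_{jg}=1/3$ for $0\le j<\nu$, and $v_k=0$ otherwise. Define
\begin{multline*}
F_u=(40N)^2(v_{N-1}-1)^2+\sum_C\Bigl(\sum_{j\in C}v_{jg}-1\Bigr)^2\\
+2^{-L-1}\|U-U^\circ\|^2 .
\end{multline*}
Every square vanishes at $U^\circ$. Hence $F_u=\|U-U^\circ\|_W^2$ for a matrix $W\succ0$ computable in polynomial time.

\emph{A small value gives an assignment.}
Suppose $U\in\cU(M_1)$ and $F_u(U)<1/9$. Then $|v_{N-1}-1|<1/(120N)$. Thus $\mu_{N-1}=0$, and~\eqref{eq:tri} gives $2t/h_{N-1}=1-v_{N-1}$. Since $\gamma_k\le4N$ and $h_k\ge h_{N-1}$, we obtain $|\gamma_kt/h_k|<1/60$ for all $k$.

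As $\mu_k,\tau_k\ge0$, \eqref{eq:tri} gives $v_k\le61/60$. By~\eqref{eq:sum}, $\tau_k<0.22$. Complementarity now shows that either $v_k=0$ or
\[
v_k>1-\tfrac1{60}-0.22>\tfrac23 .
\]
Declare variable $j$ true when $v_{jg}>0$. A triple with no true variable contributes $1$ to $F_u$, and one with at least two contributes more than $1/9$. The assignment therefore solves the instance.

\emph{An assignment gives a small value.}
Given a solution, let $\sigma_{jg}$ be the value of variable $j$. Set $\sigma_{N-1}=1$ and all other bits to zero. Define backward
\[
v_k=\sigma_k(1-\tau_k),\qquad\mu_k=(1-\sigma_k)h_k(1-\tau_k).
\]
By induction and~\eqref{eq:sum}, $0\le v_k\le1$ and $0\le\tau_k<0.211$. These values satisfy complementarity and~\eqref{eq:tri} with $t=0$. Thus $U$ is optimal for $\theta=\sum_ku_k$.

Here $v_{N-1}=1$. Nonzero inputs occur only at multiples of $g$, so
\[
\tau_{jg}\le8\sum_{l\ge g}l\,40^{-l}\le9\cdot20^{-g}.
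\]
The triples contribute at most $81r\,400^{-L-r}\le2^{-L-1}$ in total. Also $\|U-U^\circ\|^2\le4\sum_kh_k^2<1$. Hence $F_u(U)\le2^{-L}$.

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

By Assumption~\ref{ass:rank}, $B\ne0$ and the steady-state space is one-dimensional. Since $A$ has the eigenvalue $1$, it follows that $Z_u=0$ and $AZ_x=Z_x$. A constant reference can therefore be removed by shifting the state.

Consider the zero-reference problem with a fixed horizon of at most $N$ and initial state $\xi_0$. We claim that the zero set of its optimizer takes at most $8N+1$ values as $\xi_0$ varies. The optimizer is continuous and positively homogeneous in $\xi_0$, and it depends only on $A\xi_0$. If $\rank A=1$, there are at most three zero sets. We may thus assume that $n=2$ and $A$ is invertible.

Let $J_k$ be the optimal cost from stage $k$ onward, including the state cost at that stage. It is convex and positively homogeneous of degree two. It is differentiable, because its minimizer is unique and the constraints do not depend on the state. Along an optimal trajectory,
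\[
u_k=\psi_k(\xi_{k+1}),\quad\psi_k:=\max\{0,-B^\top\nabla J_{k+1}/R\}.
\]
Hence $\xi_k=A^{-1}(\xi_{k+1}-B\psi_k(\xi_{k+1}))$. The map $\xi_0\mapsto\xi_{k+1}$ is consequently injective, and it sends distinct rays to distinct rays.

By convexity, $B^\top\nabla J_{k+1}$ is nondecreasing in the direction $B$. The cone $\{\psi_k>0\}$ therefore has at most one boundary ray in each open half-plane bounded by $\mathrm{span}\,B$, and at most four in total. By continuity and injectivity, $\{\xi_0:u_k>0\}$ also has at most four boundary rays. Over all stages there are at most $4N$ such rays. The zero set is constant on each ray, on each of the at most $4N$ remaining sectors, and at the origin. This proves the claim.

Now let $U\in\cU(M_i)$, with final reference $\theta$. Its tail $u_{i-1},\dots,u_{N-1}$ solves the zero-reference problem from $x_{i-1}-Z_x\theta$. The zero set $E$ of this tail thus belongs to a fixed list of at most $8N+1$ sets. By~\eqref{eq:tail}, the multipliers at stages $k<i-1$ can be absorbed into $K\Phi$ in~\eqref{eq:kkt}, so $U\in\cU_E$. These polyhedra lie in $\cU(M_i)$ and cover it.

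\end{document}
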